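# The Sharp Starting Threshold for Chambolle's Constrained Denoising Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** To denoise an $N\times N$ image with known noise level $\sigma$, Chambolle suggested updating the Lagrange multiplier $\lambda$ after every step of his dual iteration. We show that this scheme can fail, and we find, up to constants, the starting value $\lambda_0$ above which it cannot. For each step size $\tau\le 1/8$, it converges for every image of variance greater than $\sigma^2$ if $\lambda_0\ge C\sigma N\sqrt{\log N}$. For large $N$ it fails for some such image with $\lambda_0=c\sigma N\sqrt{\log N}$. On suitable large rectangular grids it fails on an open set of data, even when $\lambda_0=\sigma$. On square grids, capping the multiplier at $N\sigma$ restores convergence from every starting value.

**Keywords:** total variation, denoising, discrepancy principle, dual algorithm, counterexample

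## 1. Introduction

The denoising model of Rudin, Osher and Fatemi [6] minimizes the total variation among images at a prescribed distance from the data. Chambolle [2] solves it by two nested iterations. The inner one computes the solution for a given multiplier $\lambda$, and the outer one corrects $\lambda$. He proves that both converge, the outer one from any $\lambda_0>0$ [2, Theorems 3.1 and 4.2]. He then reports that, in experiments, one may correct $\lambda$ after each inner step and still reach the solution quickly.

We study how far his Theorem 4.2 extends to this single loop. A starting value of order $\sigma N\sqrt{\log N}$ is sufficient (Section 4), and no smaller order is (Section 6). The true multiplier never exceeds $\sigma N/\sqrt2$. Hence the threshold exceeds every possible multiplier by an unbounded factor. Section 7 gives an explicit failing image, a sum of two cosines, whose failure survives perturbation on elongated grids.

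The outer iteration with exact inner solves has been extended by Aujol and Gilboa [1] and by Langer [4]. Wen and Chan [8] prove convergence of a different, primal-dual method that also adjusts its parameter at every step. We know of no earlier convergence proof or counterexample for the single loop of [2].

## 2. Notations and Preliminary Remarks

Images are $N\times M$ matrices, with $M=N\ge2$ unless stated otherwise. As in [2], $\nabla$ is the forward difference gradient, with differences across the border set to zero, and
$$\operatorname{div}=-\nabla^*,\qquad J(u)=\sum_{i,j}|(\nabla u)_{i,j}|.$$
All our vector fields have zero components across the border. We write $|\cdot|$ for the Euclidean length at a pixel, $\|\cdot\|_\infty$ for its maximum, $\|\cdot\|$ for the Euclidean norm, and $\langle u\rangle$ for the mean. For images and fields, $O(\cdot)$ refers to $\|\cdot\|$. We fix $0<\tau\le1/8$. Constants $c,C>0$ may depend on $\tau$ and change from line to line.

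Let $\delta=\sigma\sqrt{NM}$. We call $g$ *admissible* if $\|g-\langle g\rangle\|>\delta$. Then the problem
$$\min\{J(u):\|u-g\|=\delta\}\tag{1}$$
has a unique solution $\bar u$, and $g-\bar u\in\bar\lambda\,\partial J(\bar u)$ for some $\bar\lambda>0$ (see [2, 3]). Since $\bar u$ is not constant,
$$\langle g-\bar u,\bar u\rangle=\bar\lambda J(\bar u)>0.\tag{2}$$

The operator $L=-\operatorname{div}\nabla$ has the orthonormal eigenvectors and eigenvalues
$$\varphi_{k,k'}=c_{k,k'}\cos\frac{\pi k(i-\frac12)}N\cos\frac{\pi k'(j-\frac12)}M,\qquad \ell_{k,k'}=4\sin^2\frac{\pi k}{2N}+4\sin^2\frac{\pi k'}{2M}<8,$$
for $0\le k<N$ and $0\le k'<M$. For $\ell>0$, the fields $\nabla\varphi/\sqrt\ell$ are orthonormal eigenvectors of $\Lambda=-\nabla\operatorname{div}$. Their orthogonal complement is $\ker\operatorname{div}$. On a square grid,
$$\frac1N\le c_{k,k'}\le \frac2N,\qquad 4\,\frac{k^2+k'^2}{N^2}\le\ell_{k,k'}\le\pi^2\,\frac{k^2+k'^2}{N^2}.$$
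For $f$ of zero mean we set $Rf=-\nabla L^{-1}f$, so that $\operatorname{div}Rf=f$.

**Lemma 2.1.** *On a square grid,*
$$\|Rf\|_\infty\le C\sqrt{\log N}\,\|f\|,\qquad \|R\operatorname{div}p\|_\infty^2\le C\|p\|\,\|\operatorname{div}p\|,\tag{3}$$
$$\|u-\langle u\rangle\|\le J(u)/\sqrt2.\tag{4}$$

**Proof:** Since $\|\nabla\varphi\|_\infty\le2\sqrt\ell/N$, we have $\|Rf\|_\infty\le\frac2N\sum|\langle f,\varphi\rangle|\ell^{-1/2}$, the sum being over the nonconstant eigenvectors. Also $\sum\ell^{-1}\le CN^2\log N$ and $\sum\ell^{-1/2}\le CN^2$. The Cauchy–Schwarz inequality gives the first bound in (3). It also gives
$$\|Rf\|_\infty^2\le C\sum\langle f,\varphi\rangle^2\ell^{-1/2}\le C\|f\|\,\|L^{-1/2}f\|,$$
which yields the second, because $\|L^{-1/2}\operatorname{div}p\|\le\|p\|$.

Let $J_1\le\sqrt2J$ be the sum of the absolute values of all differences. By the coarea formula, (4) follows if $\|u-\langle u\rangle\|\le J_1(u)/2$ for $u$ with values in $\{0,1\}$. Let such a $u$ have $r$ nonconstant rows and $r'$ nonconstant columns, so that $J_1(u)\ge r+r'$. If $r$ or $r'$ equals $N$, we use $\|u-\langle u\rangle\|\le N/2$. Otherwise all constant rows and columns carry the same value, from which $u$ differs on at most $rr'$ pixels. Then $\|u-\langle u\rangle\|\le\sqrt{rr'}\le(r+r')/2$. □

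From (2) and (4) we get $\bar\lambda\le N\sigma/\sqrt2$.

## 3. The Algorithm

The scheme suggested in [2, Section 4] starts from $p^0=0$ and $\lambda_0>0$, and computes
$$a^n=\nabla(\operatorname{div}p^n-g/\lambda_n),\qquad p^{n+1}=\frac{p^n+\tau a^n}{1+\tau|a^n|},\qquad\lambda_{n+1}=\frac{\delta}{\|\operatorname{div}p^{n+1}\|}.\tag{5}$$
Its output is $u^n=g-\lambda_n\operatorname{div}p^n$, and $\|p^n\|_\infty\le1$ for all $n$. We normalize by setting
$$h=\frac{g-\langle g\rangle}\delta,\qquad m_n=\frac\delta{\lambda_n},\qquad v^n=\operatorname{div}p^n.$$
Admissibility means $\|h\|>1$. We have $a^n=\nabla(v^n-m_nh)$, with $m_n=\|v^n\|$ for $n\ge1$, and
$$d^n:=p^{n+1}-p^n=\tau a^n+r^n,\qquad r^n:=-\tau|a^n|\,p^{n+1}.\tag{6}$$
If $v^n=0$ for some $n\ge1$, we let $\lambda_n=\infty$. The dual sequence is then stationary and there is no further output.

We use the energy
$$\Psi(p,m)=\frac{\|\operatorname{div}p\|^2}{2m}+\frac m2-\langle h,\operatorname{div}p\rangle .$$
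This is the classical quadratic majorization of a norm, familiar for instance from the scaled lasso [7]. Its values along the iteration are $\Psi_0=m_0/2$ and $\Psi_n=m_n-\langle h,v^n\rangle$ for $n\ge1$, the latter formula serving as the definition when $m_n=0$. Let $D_n=\Psi_n-\Psi_{n+1}$. The next three results hold on every rectangular grid.

**Lemma 3.1.** *We have $D_n\ge0$ and $d^n\to0$. If $\|p^n\|_\infty\le1/10$, then $\langle a^n,d^n\rangle\le4m_nD_n$. If also $\|p^{n+1}\|_\infty\le1/10$, then*
$$\tau\|a^n\|^2\le4m_nD_n.\tag{7}$$

**Proof:** We may assume $m_n>0$, and we drop the index $n$. Expanding the inequality $\Psi_{n+1}\le\Psi(p^{n+1},m_n)$ gives
$$mD\ge\langle a,d\rangle-\tfrac12\|\operatorname{div}d\|^2 .$$
At each pixel $d=\tau(a-|a|p)/(1+\tau|a|)$. As $|p|\le1$, this implies $|d|^2\le2\tau\,a\cdot d$, the inequality behind [2, Theorem 3.1]. Hence $mD\ge(4-\frac12\|L\|)\|d\|^2$, where $\|L\|<8$. Since $m_n$ and $\Psi_n$ are bounded, $d^n\to0$.

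If $|p|\le1/10$, the same formula gives $|d|^2\le1.35\,\tau\,a\cdot d$, so that $mD\ge0.3\langle a,d\rangle$. If $|p^{n+1}|\le1/10$, then (6) gives $a\cdot d\ge0.9\,\tau|a|^2$. □

**Theorem 3.2.** *Let $g$ be admissible. Exactly one of the following holds.*

*(a) $\Psi_n<0$ for some $n$. Then $u^n\to\bar u$ and $\lambda_n\to\bar\lambda$.*

*(b) $\Psi_n\ge0$ for all $n$. Then $\lambda_n\to\infty$, and $\bar u$ is not a cluster point of $(u^n)$.*

**Proof:** Let $\bar p$ be a cluster point of $(p^n)$ with $v=\operatorname{div}\bar p\ne0$. Set $\lambda=\delta/\|v\|$ and $u=g-\lambda v$. Passing to the limit in (6) gives $\nabla u=-|\nabla u|\bar p$, so $J(u)=\langle v,u\rangle$. If $\|u'-g\|=\delta$, then
$$J(u')\ge\langle v,u'\rangle\ge\langle v,g\rangle-\delta\|v\|=J(u).$$
Thus $u=\bar u$, and $\lambda=\bar\lambda$ by (2). Moreover $\lim\Psi_n=-J(\bar u)/\delta<0$.

In case (a), the inequality $\Psi_n\ge-\|h\|m_n$ keeps $m_n$ away from zero. All cluster points are then of the above kind, and the claim follows. In case (b) none is, so $m_n\to0$. Finally, for $n\ge1$,
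$$\langle g-u^n,u^n\rangle=-\delta^2\Psi_n/m_n\le0,$$
and (2) shows that no subsequence tends to $\bar u$. □

In case (b) we say that the scheme *fails*. The stopping test of [2], based on the size of $d^n$, is eventually met in both cases. We next show that the dual variable cannot grow much before the energy turns negative.

**Lemma 3.3.** *Suppose $\varrho=\max(\|p^{n_0}\|,m_{n_0},\Psi_{n_0})\le1/40$ and $\Psi_{n_1}\ge0$. Then $\|p^n\|\le4\varrho$ for $n_0\le n\le n_1$.*

**Proof:** Assume the bound up to some $n<n_1$, and let $n_0\le k\le n$. We have $\langle p^k,a^k\rangle=-m_k\Psi_k\le0$ if $k\ge1$, and $\langle p^0,a^0\rangle=0$. By (6) and Lemma 3.1,
$$\|p^{k+1}\|^2-\|p^k\|^2\le2\langle p^{k+1},d^k\rangle\le2\tau\langle p^{k+1},a^k\rangle\le2\tau\langle d^k,a^k\rangle\le m_kD_k.$$
Since $m_k\le12\varrho$ and $\sum_{k=n_0}^n D_k\le\varrho$, we get $\|p^{n+1}\|^2\le13\varrho^2$. □

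*Remark.* On a square grid, failure is easy to prevent. Replace the last formula of (5) by
$$\lambda_{n+1}=\frac{N\sigma}{\max(1,\|\operatorname{div}p^{n+1}\|)}.$$
Then $u^n\to\bar u$ for every admissible $g$ and every $\lambda_0>0$. Indeed, $m_{n+1}$ now minimizes $\Psi(p^{n+1},\cdot)$ on $[1,\infty)$, so $d^n\to0$ as before. At a cluster point we again have $J(u)=\langle v,u\rangle$. If $\|v\|<1$, then (4) forces $u$ to be constant, while $\|g-u\|<\delta$. This contradicts admissibility. Hence $\|v\|\ge1$, and the proof of Theorem 3.2 gives $u=\bar u$.

## 4. Safe Starting Values

We return to the unmodified scheme (5).

**Theorem 4.1.** *Let $0<\tau\le1/8$. There is $C=C(\tau)$ such that, for every admissible $N\times N$ image and every $\lambda_0\ge C\sigma N\sqrt{\log N}$, we have $u^n\to\bar u$ and $\lambda_n\to\bar\lambda$.*

**Proof:** Suppose that the scheme fails and that $m_0\le1/40$. We must show that $m_0\sqrt{\log N}\ge c$. By Lemma 3.3, $\|p^n\|\le4m_0$ for all $n$, so (7) always holds. Indices with $m_n=0$ contribute nothing below and are omitted.

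Set $w^n=h-v^n/m_n$, so that $a^n=-m_n\nabla w^n$, and let
$$G=\sum_{n\ge0}m_n\|w^n\|^2\ge m_0 .$$
We have $w^0=h$, and $\|h-w^n\|=1<\|h\|$ for $n\ge1$. It follows that, for all $n$,
$$\langle h,w^n\rangle\ge\tfrac12\|w^n\|^2,\qquad \Psi_n\le\tfrac12m_n\|w^n\|^2.\tag{8}$$

The positive eigenvalues of $L$ are at least $4/N^2$, so (7) gives $m_n\|w^n\|^2\le N^2D_n/\tau$. Therefore $G$ is finite and $\Psi_n\le m_0e^{-2\tau n/N^2}$. Also $\sum(n+1)D_n=\sum\Psi_n\le G$. Using the Cauchy–Schwarz inequality for $n<N^3$ and the exponential bound for $n\ge N^3$, we find
$$\sum_n\sqrt{D_n}\le C\sqrt{G\log N}.\tag{9}$$

We now test (6) against $\xi=Rh$. The quantity $\langle\xi,p^n\rangle=\langle L^{-1}h,v^n\rangle$ vanishes at $n=0$ and tends to zero. Moreover $\langle\xi,a^n\rangle=m_n\langle h,w^n\rangle$. Hence, by (8),
$$\frac G2\le\sum_n\langle\xi,a^n\rangle=\sum_n\langle\xi,|a^n|p^{n+1}\rangle\le4m_0\sum_n\|\xi\|_\infty\|a^n\|.\tag{10}$$
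In the $n$-th term we write $\xi=Rv^n/m_n+Rw^n$. Then (3) and (7) give
$$\|\xi\|_\infty\|a^n\|\le C\Big(\sqrt{m_0}+\sqrt{m_n\log N}\,\|w^n\|\Big)\sqrt{D_n}.$$
By (9) and $\sum D_n\le m_0$, these terms add up to at most $C\sqrt{m_0G\log N}\le CG\sqrt{\log N}$. Inserting this in (10) and dividing by $G$ ends the proof. □

## 5. The Effect of a Fine Texture

Our examples rest on the term $r^n$ in (6), which is quadratic for small fields. It turns a suitable fine texture into a smooth dual field that remains after the oscillations have died out. This field can cancel or reverse the one produced by the smooth part of the image.

Let $\Pi$ be the spectral projection of $\Lambda$ for $[0,1)$, and let $T=\lceil(\log N)^2\rceil$. The grid is $N\times N$ or $N\times1$.

**Lemma 5.1.** *Fix $C_0$. Let $h=b\theta+f$, where $\theta$ and $f$ have zero mean, $\|\theta\|=1$, $\Pi\nabla\theta=0$, $\Pi\nabla f=\nabla f$ and $0<b\le1/20$. Suppose that $t=bm_0\in[1/N,C_0]$ and that, for some $\varepsilon\in[N^{-1},N^{-1/2}]$, some $\ell\in[2,4]$ and some field $F$,*
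$$\|L\theta-\ell\theta\|+\|\nabla\theta\|_\infty\le C_0\varepsilon,\qquad\|\Pi(|\nabla\theta|\nabla\theta)-F\|+\|\operatorname{div}F\|\le C_0\varepsilon^2,$$
$$m_0\|\nabla f\|\le C_0t^2\varepsilon,\qquad m_0\|Lf\|\le C_0t^2\varepsilon^2 .$$
*Then, for large $N$,*
$$p^T=BF-A\nabla f+O(t^2\varepsilon^2T^3).\tag{11}$$
*Here $A=\tau m_0/(1-b)$, and $B\in[\tau^2t^2,2\tau^2t^2]$ depends only on $\tau,t,b,\ell$. The implied constant and the required size of $N$ depend only on $\tau$ and $C_0$.*

**Proof:** Let $\omega=1-\tau\ell(1-b)\in[\frac12,1-\tau]$. Set $c_0=0$, $c_n=\tau t\omega^{n-1}$ for $n\ge1$, and
$$e_n=\|p^n+c_n\nabla\theta\|+t\varepsilon.$$
Note that $\|\nabla f\|\le Ct\varepsilon$. The hypotheses give
$$m_n=\ell c_n+O(e_n)\quad(n\ge1),\qquad\tau a^n=(c_n-c_{n+1})\nabla\theta+O(e_n)\quad(n\ge0).\tag{12}$$
Since $|r^n|\le(|p^n|+\tau|a^n|)^2$ and $\||\nabla\theta|^2\|\le C\varepsilon$, we have $\|r^n\|\le C(t^2\varepsilon+e_n^2)$. In particular $e_1\le Ct\varepsilon$.

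The map $\Phi(p)=p+\tau\nabla(\operatorname{div}p-b\|\operatorname{div}p\|\theta)$ is nonexpansive, because
$$\|\Phi(p)-\Phi(p')\|^2\le\|p-p'\|^2-\tau\big(2(1-b)-8\tau(1+b)^2\big)\|\operatorname{div}(p-p')\|^2.$$
For $n\ge1$ we have $p^{n+1}=\Phi(p^n)-\tau m_n\nabla f+r^n$ and $\Phi(-c_n\nabla\theta)=-c_{n+1}\nabla\theta+O(t\varepsilon)$. Hence
$$e_{n+1}\le e_n+C(t\varepsilon+\varepsilon e_n+e_n^2).$$
For large $N$, induction gives $e_n\le Ct\varepsilon T$ for $n\le T$.

Each of the two factors of $r^n$ is thus a main term of maximum norm $O(t\varepsilon)$, plus an error $O(t\varepsilon T)$. Consequently, for $n<T$,
$$r^n=|c_{n+1}-c_n|\,c_{n+1}\,|\nabla\theta|\nabla\theta+O(t^2\varepsilon^2T^2).\tag{13}$$

Let $A_0=B_0=0$ and, for $n\ge1$,
$$A_n=\tau m_0+\tau\ell\sum_{j<n}c_j,\qquad B_n=\sum_{j<n}|c_{j+1}-c_j|\,c_{j+1}.$$
These sequences converge geometrically to $A$ and to a number $B\in[c_1^2,2c_1^2]$. The field $y^n=B_nF-A_n\nabla f$ has divergence $O(t^2\varepsilon^2)$. By (12) and (13), it satisfies the recursion
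$$\Pi p^{n+1}=(I-\tau\Lambda)\Pi p^n-\tau m_n\nabla f+\Pi r^n$$
in place of $\Pi p^n$, up to $O(t^2\varepsilon^2T^2)$ at each step. As $\|I-\tau\Lambda\|\le1$, we get $\Pi p^n=y^n+O(t^2\varepsilon^2T^3)$ for $n\le T$.

It remains to bound $x_n=\|(I-\Pi)p^n\|$. For $1\le n<T$ we now have $m_n\le\sqrt8\,x_n+Ct^2\varepsilon^2T^3$, and so
$$x_{n+1}\le(1-\tau+8\tau b)x_n+C\omega^n+Ct^2\varepsilon^2T^3 .$$
Thus $x_T\le Ce^{-cT}+Ct^2\varepsilon^2T^3$. Since $e^{-cT}$ decays faster than any power of $N$, (11) follows. □

## 6. Sharpness of the Threshold

**Theorem 6.1.** *Let $0<\tau\le1/8$. There are $c>0$ and $N_0$, depending only on $\tau$, with the following property. For all $N\ge N_0$, $\sigma>0$ and*
$$\sigma N\le\lambda_0\le c\,\sigma N\sqrt{\log N},$$
*there is an $N\times N$ image $g$ with $\|g-\langle g\rangle\|\ge2N\sigma$ for which (5) fails.*

**Proof:** Let $(\log N)^{-1/2}\le m_0\le1$. We shall find $h$ of zero mean such that $m_n\to0$ and $\|h\|\ge cm_0\sqrt{\log N}-o(1)$. By Theorem 3.2, $g=N\sigma h$ then has the required properties as soon as $m_0\sqrt{\log N}$ exceeds a constant. We fix
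$$b=\tfrac1{20},\qquad\varepsilon=N^{-19/20},\qquad\beta=N^{-3/2},\qquad\mu=N^{-3/4}.$$

*The texture.* Let $s_i$ be the 3-periodic sequence with values $(-1,1,0)$. Its differences $s'_i=s_{i+1}-s_i$ have values $(2,-1,-1)$, and
$$2s_i-s_{i-1}-s_{i+1}=3s_i,\qquad|s'_i|s'_i=\tfrac23+\tfrac53s'_i .$$
Fix a smooth $\chi\ge0$, supported in the unit disc, with $\int\chi^2=3/2$. Put $E_{i,j}=\varepsilon\chi\big(\varepsilon(i-\frac N2),\varepsilon(j-\frac N2)\big)$. Then $\|Es\|=1+O(\varepsilon)$ and $L(Es)=3Es+O(\varepsilon)$.

Let $\theta$ be the normalized projection of $Es$ on the eigenvalues $\ell\ge1$. We obtain
$$\theta=Es+O(\varepsilon),\qquad L\theta=3\theta+O(\varepsilon),\qquad\nabla\theta=(Es',0)+O(\varepsilon).$$
Hence $\|\nabla\theta\|_\infty\le C\varepsilon$ and
$$|\nabla\theta|\nabla\theta=F+\tfrac53\nabla(E^2s)+O(\varepsilon^2),\qquad F:=(\tfrac23E^2,0).$$
Since $L(E^2s)=3E^2s+O(\varepsilon^2)$, we have $\Pi\nabla(E^2s)=O(\varepsilon^2)$. Also $\|(I-\Pi)F\|\le\|\operatorname{div}F\|\le C\varepsilon^2$. Thus $\theta$ and $F$ satisfy the hypotheses of Lemma 5.1 with $\ell=3$.

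*The smooth part.* At most $CN^{1/5}$ eigenvalues of $L$ lie below $3N^{-9/5}$. We can therefore choose $\kappa\in[N^{-9/5},2N^{-9/5}]$ at distance at least $cN^{-2}$ from the spectrum. Let $P$ be the spectral projection of $\Lambda$ for $(0,\kappa)$, and let $Q=I-P$.

Write $F=F_0+F_1+F_2$ according to the spectral sets $\{0\}$, $(0,\kappa/2]$ and $(\kappa/2,8)$. Since $\chi$ is smooth, $\|\Lambda^{10}F\|\le C\varepsilon^{21}$, whence
$$\|F_2\|\le C\varepsilon(\varepsilon^2/\kappa)^{10}\le C\varepsilon^2.$$
Since $F_0=F-R\operatorname{div}F$, (3) gives $\|F_0\|_\infty\le C\varepsilon^2\sqrt{\log N}=o(\beta)$.

For $\zeta$ in the range of $P$ with $\|\zeta\|\le\beta$, define $h=b\theta+f$ by
$$A\nabla f=BF_1-\zeta,\qquad\langle f\rangle=0.$$
Lemma 5.1 applies, because $\|\operatorname{div}\zeta\|\le\sqrt\kappa\,\beta$ and $t^2\ge c/\log N$. The $T$-th iterate, which depends continuously on $\zeta$, is therefore
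$$p^T(\zeta)=BF_0+\zeta+O(\varepsilon^2T^3).\tag{14}$$

*The choice of $\zeta$.* We use the Lyapunov–Perron construction of decaying orbits. Let $\rho=1-\tau\kappa$ and $U=I-\tau\Lambda$. Let $\mathcal C$ be the set of pairs $(\zeta,(q^n)_{n\ge0})$, with $\zeta$ as above, such that
$$\sup_n\|q^n-BF_0\|\le\beta,\qquad\sum_n\rho^{-n}\|\operatorname{div}q^n\|\le\mu.\tag{15}$$
It is nonempty, convex, and compact in the product topology.

Given such a pair, put $\hat m_n=\|\operatorname{div}q^n\|\le\sqrt8\beta$ and $\hat a^n=\nabla(\operatorname{div}q^n-\hat m_nh)$. We split $S^n=-\tau\hat m_n\nabla h-\tau|\hat a^n|q^{n+1}$ into the three terms
$$S_0^n=-\tau b\hat m_n\nabla\theta,\qquad S_1^n=-\tau\hat m_n\frac BAF_1,\qquad S_2^n=\frac{\tau\hat m_n}A\zeta-\tau|\hat a^n|q^{n+1}.$$
Since $B/A\le C$, $\|\hat a^n\|\le C\hat m_n$ and $\|q^{n+1}\|_\infty\le2\beta$,
$$\|S_1^n\|\le C\varepsilon\hat m_n,\qquad\|\operatorname{div}S_1^n\|\le C\varepsilon^2\hat m_n,\qquad\|S_2^n\|\le C\beta\sqrt{\log N}\,\hat m_n.$$
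Define a new pair by
$$\tilde q^n=U^nQp^T(\zeta)+\sum_{j<n}U^{n-1-j}QS^j-\sum_{j\ge n}U^{n-1-j}PS^j,\qquad\tilde\zeta=\zeta+P\big(\tilde q^0-p^T(\zeta)\big).$$
On the range of $P$, the eigenvalues of $U$ are at least $\rho+cN^{-2}$. The series thus converge uniformly on $\mathcal C$, and the map is continuous. We check that it sends $\mathcal C$ into itself.

By (14), the first term of $\tilde q^n$ is $BF_0+o(\beta)$. The contribution of $S_0$ lies in the range of $Q$ and has norm at most $8\tau b\beta\sum_j(1-\tau)^j=2\beta/5$. The contributions of $S_1$ and $S_2$ have norm at most
$$\sum_j\rho^{-j-1}\big(\|S_1^j\|+\|S_2^j\|\big)\le C\mu\big(\varepsilon+\beta\sqrt{\log N}\big)=o(\beta).$$
This proves the first bound in (15) for $\tilde q$. With (14), it also gives $\|\tilde\zeta\|=o(\beta)$.

For the second bound we use the operator norm estimate
$$\sum_{n\ge0}\rho^{-n}\|\operatorname{div}U^nQ\|+\sum_{n\ge1}\rho^n\|\operatorname{div}U^{-n}P\|\le CN^2\sqrt\kappa\le CN^{11/10}.\tag{16}$$
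To see it, note that a positive eigenvalue at distance $x\ge cN^{-2}$ from $\kappa$ gives, in the $n$-th term of either sum, a factor at most
$$(\sqrt\kappa+\sqrt x)e^{-\tau xn}\le C\big(\sqrt\kappa+(n+1)^{-1/2}\big)e^{-cn/N^2}.$$
Summing over $n$ proves (16). The contributions to $\sum\rho^{-n}\|\operatorname{div}\tilde q^n\|$ are now bounded as follows:

- the first term gives $CN^{11/10}\varepsilon^2T^3=o(\mu)$, by (14) and (16);
- $S_0$ gives $8\tau b\mu\sum_n(1-\tau)^n\rho^{-n-1}=8b\mu/(1-\kappa)\le\mu/2$;
- $S_1$, whose spectrum lies in $(0,\kappa/2]$, gives $C\mu\varepsilon^2/\kappa=o(\mu)$;
- $S_2$ gives $CN^{11/10}\beta\sqrt{\log N}\,\mu=o(\mu)$, by (16).

So $\mathcal C$ is preserved for large $N$, and the Schauder–Tychonoff theorem provides a fixed point. At this point $q^0=p^T(\zeta)$ and $q^{n+1}=Uq^n+S^n$, which is (6). Hence $q^n=p^{T+n}$, and $m_n\to0$ by (15).

*The size of $h$.* Let $f_1$ have zero mean and gradient $F_1$. Then
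$$\|h\|\ge\|f\|\ge\frac BA\|f_1\|-\frac{N\beta}A\ge cm_0\|f_1\|-o(1).$$
Take $k$ odd and $k'$ even, with $0\le k'\le k\le\varepsilon N/10$. For large $N$ we have $\ell_{k,k'}\le\kappa/2$. The first component of $\nabla\varphi_{k,k'}$ is
$$-2c_{k,k'}\sin\frac{\pi k}{2N}\,\sin\frac{\pi ki}N\,\cos\frac{\pi k'(j-\frac12)}N .$$
On the support of $E$ it has constant sign and modulus at least $ck/N^2$. As $\sum E_{i,j}^2\ge1$, it follows that
$$|\langle f_1,\varphi_{k,k'}\rangle|=\frac{|\langle F,\nabla\varphi_{k,k'}\rangle|}{\ell_{k,k'}}\ge\frac ck .$$
Summing the squares yields $\|f_1\|^2\ge c\log(\varepsilon N)\ge c\log N$. □

## 7. A Stable Example

The images of Section 6 are finely tuned, and we do not claim that their failure is stable. For smaller starting values there is an explicit example, which is stable on elongated grids. By scaling we take $\sigma=1$.

**Theorem 7.1.** *Let $0<\tau\le1/8$. There are $K$ and $N_0$, depending only on $\tau$, with the following property. Let $N\ge N_0$ with $N\equiv2\pmod3$. Let $\sigma=1$, $1\le\lambda_0\le N/(1600K)$, $b=\sqrt{K\lambda_0/N}$ and $k=(2N-1)/3$. Then, for every $M\ge1$, the scheme (5) fails on the admissible $N\times M$ image*
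$$g_{i,j}=\sqrt2\left(\frac65\cos\frac{\pi(i-\frac12)}N+b\cos\frac{\pi k(i-\frac12)}N\right),$$
*and $\|u^n-\bar u\|\ge\frac34\delta$ for all large $n$. If $M\le N/2$, the same holds for all data in a neighborhood of $(g,\sigma,\lambda_0)$.*

We first describe a region that the iterates cannot leave. Let $M\le N/2$, and write $\varphi=\varphi_{1,0}$, $\ell_1=\ell_{1,0}$ and $\psi=\nabla\varphi/\sqrt{\ell_1}$. For large $N$, all other positive eigenvalues are at least $3.9\,\ell_1$. Assume that
$$h=h_1\varphi+h^\perp,\qquad h^\perp\perp\varphi,\qquad1<h_1<\tfrac54,\qquad\|h^\perp\|<\tfrac1{20}.\tag{17}$$
Write the projection of a field $p$ on the gradients as $\alpha\psi+p^\perp$, with $p^\perp\perp\psi$. Set
$$\Psi(p)=\|\operatorname{div}p\|-\langle h,\operatorname{div}p\rangle,\qquad V(p)=\frac{\alpha^2}{16}-\|p^\perp\|^2-\alpha\Psi(p),$$
and let $\mathcal T=\{p:\alpha>0,\ V(p)>0\}$.

**Lemma 7.2.** *There is an absolute constant $c_*>0$ such that the following holds for large $N$ under (17). Suppose $p^{n_0}\in\mathcal T$, and either $\|p^{n_0}\|<c_*N^{-1/2}$, or $M=1$ and $\|p^{n_0}\|<c_*$. Then $p^n\in\mathcal T$ for all $n\ge n_0$, and the scheme fails.*

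**Proof:** Consider an iterate $p\in\mathcal T$, and use primes for the next one. Let $s=\sqrt{\ell_1}\,\alpha$, $z=\operatorname{div}p^\perp$ and $Z=\|z\|$. Then $v=-s\varphi+z$ and $m^2=s^2+Z^2$. The condition $\alpha>0$ alone gives
$$\Psi=m+h_1s-\langle h^\perp,z\rangle\ge0.95\,m>0,\tag{18}$$
and $V>0$ then gives $m\le\alpha/15$. Since $\|r\|\le\tau\|a\|\le m$, we have $\alpha'>0$, and hence $\Psi'>0$.

As long as the iterates stay in $\mathcal T$, Lemma 3.3 bounds $\|p\|$, and therefore $\|p'\|$, by an absolute multiple of $\|p^{n_0}\|$. So (7) applies if $c_*$ is small. From (6) and (7) we obtain, with an absolute constant $C$,
$$\begin{aligned}
\alpha'^2&\ge\alpha^2-2\tau s(s+h_1m)-C\alpha\|r\|,\\
\|p'^\perp\|^2&\le\|p^\perp\|^2-2\tau Z^2+\tfrac1{10}\tau Zm+\tau^2\|a\|^2+C\alpha\|r\|,\\
\alpha'\Psi'&\le\alpha\Psi-\tau\alpha\|a\|^2/(4m)+C\alpha\|r\|.
\end{aligned}$$
The last line uses $\alpha'\le\alpha+\|r\|$. The spectral gap gives
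$$6\ell_1V\ge\tfrac38s^2-\tfrac6{3.9}Z^2-14\sqrt{\ell_1}\,m^2.$$
We combine these four inequalities, using
$$sm\le s^2+\tfrac12Z^2,\qquad\tfrac1{10}Zm\le\tfrac14Z^2+\tfrac1{100}m^2,\qquad\tau\le\frac\alpha{8m}.$$
For large $N$ this yields
$$V'-(1-6\tau\ell_1)V\ge\frac{\tau m^2}{16}+\frac{\tau\alpha\|a\|^2}{8m}-C\alpha\|r\|\ge\tau\|a\|\Big(\frac{\sqrt{\alpha m}}6-C\alpha\|p'\|_\infty\Big).$$

The last bracket is nonnegative if $c_*$ is small. In the first case of the lemma, this follows from $m\ge s\ge2\alpha/N$. In the second, $M=1$ gives $\|p\|_\infty^2\le2\|p\|m\le3\alpha m$. Thus $\|p'\|_\infty\le3\sqrt{\alpha m}$, and it suffices that $\alpha$ be small. Hence $p'\in\mathcal T$. By (18), the energy never becomes negative. □

**Proof of Theorem 7.1:** For an image independent of $j$, the iteration is the same for every $M$. We therefore begin with $M=1$. Then $h=\frac65\varphi+b\theta$, with $\theta=\varphi_{k,0}$ and $b\le1/40$. Also $m_0=\sqrt N/\lambda_0$ and $t^2=K/\lambda_0$. We take $\varepsilon=N^{-1/2}$ and $\ell=\ell_{k,0}$, which tends to $3$.

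For any integer $\nu$, let $\psi_\nu(i)=-\sqrt{2/N}\sin(\pi\nu i/N)$. Then $\psi_1=\psi$ and $\nabla\theta=\sqrt\ell\,\psi_k$. The Fourier series of $|\sin x|\sin x$ gives
$$|\nabla\theta|\nabla\theta=\ell\sqrt{2/N}\sum_{\nu\ge1\text{ odd}}\gamma_\nu\psi_{k\nu},\qquad\gamma_\nu=\frac8{\pi\nu(4-\nu^2)}.$$
The terms with $\nu>N/2$ add up to $O(N^{-5/2})$. If $\nu\le N/2$ is not a multiple of $3$, the frequency $\pi k\nu/N$ lies within $\pi/6$ of $\pm2\pi/3$ modulo $2\pi$, so $\Pi\psi_{k\nu}=0$. The remaining harmonics are aliased to low frequencies, since $3k=2N-1$ gives $\psi_{3k\nu}=-\psi_\nu$. We may thus take
$$F=\ell\sqrt{2/N}\sum_{\nu\le N/6,\ \nu\text{ odd}}|\gamma_{3\nu}|\,\psi_\nu .$$
This field satisfies
$$\|\operatorname{div}F\|\le CN^{-3/2},\qquad\langle F,\psi\rangle\ge c\varepsilon,\qquad\|F^\perp\|\le\tfrac1{20}\langle F,\psi\rangle.$$
For $f=\frac65\varphi$ we have $m_0\|\nabla f\|\le Ct^2\varepsilon/K$ and $m_0\|Lf\|\le Ct^2\varepsilon^3/K$.

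Fix $K\ge1$ so large that $A\|\nabla f\|\le\frac12B\langle F,\psi\rangle$. By Lemma 5.1, for large $N$ the field $p^T$ satisfies
$$\alpha\ge ct^2\varepsilon,\qquad\|p^\perp\|\le\alpha/8,\qquad\|\operatorname{div}p^T\|=o(\alpha),\qquad\|p^T\|=o(1),$$
uniformly in $\lambda_0$. So $p^T\in\mathcal T$, and Lemma 7.2 shows that the scheme fails. Since $\operatorname{div}$ is injective when $M=1$, we also get $p^n\to0$.

Now let $M\le N/2$. Extending a field constantly in $j$ multiplies $\alpha$, $\|p^\perp\|$ and $\Psi$ by $\sqrt M$. Hence some iterate $p^{n_0}$ lies in $\mathcal T$ and has norm less than $c_*N^{-1/2}$. These conditions and (17) are open, and $p^{n_0}$ depends continuously on the data. Lemma 7.2 therefore applies to all nearby data.

Finally, (18) gives $\langle g-u^n,h\rangle\le\delta/20$ for large $n$, whereas (2) gives $\langle g-\bar u,h\rangle>\delta$. Since $\|h\|<1.26$, we conclude that $\|u^n-\bar u\|\ge\frac34\delta$. □

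*Remark.* If $r^n$ is neglected, $v^n/m_n$ follows a projected gradient descent for $\|\nabla(y-h)\|^2$ on the unit sphere of images $y$ of zero mean. Martínez [5] showed that a quadratic function on a sphere can have a local, nonglobal minimizer only when its lowest eigenvalue is simple. This is what suggests an elongated grid. We do not know whether (5) can fail on an open set of square images. Our examples are worst cases on large grids, and they do not conflict with the experiments reported in [2].
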